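# Gradient-Variation Regret on Unbounded Domains without a Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unconstrained online learning with convex $L$-smooth losses and no prior knowledge of problem parameters. The best known closed-form method, due to Zhao, Jacobsen, Cesa-Bianchi and Zhao, has regret $\tilde O(\|u\|\sqrt{V_T(u)}+(1+L)\|u\|^2+G^4)$. Here $V_T(u)$ is the gradient variation at the comparator $u$, and $G$ bounds the observed gradients. We give a closed-form algorithm, running in $O(d)$ time per round, that replaces $G^4$ by $G^2$ and thereby resolves their open problem.

We then remove $G$ altogether. If $J$ is the largest one-round change of the gradient at $u$, one instance of the algorithm has regret $\tilde O(\|u\|\sqrt{V_T(u)}+L\|u\|^2)+O(\|u\|^4+J^{4/3}+L^2)$ on arbitrary smooth convex losses. We determine the trade-off between these three additive terms by proving a matching lower bound. Applications include dynamic regret and accelerated stochastic optimization.

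## 1. Introduction

In online convex optimization, a learner repeatedly commits to a point $w_t\in\mathbb R^d$, pays $f_t(w_t)$ for a convex function $f_t$ chosen by the environment, and observes $g_t=\nabla f_t(w_t)$. Its *dynamic regret* with respect to $u_{1:T}=(u_1,\dots,u_T)$ is

$$
\mathrm{Reg}_T(u_{1:T})=\sum_{t=1}^T\big(f_t(w_t)-f_t(u_t)\big).
$$

We write $M=\max_t\|u_t\|$ and $P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|$. A constant sequence $u_t=u$ gives the static regret $\mathrm{Reg}_T(u)$.

### 1.1. Gradient-Variation Adaptivity

Smooth losses that change slowly are easier to learn than worst-case losses. On bounded domains, Chiang et al. (2012) quantified this for static regret and Zhao et al. (2020) for dynamic regret. Xie et al. (2026) and Yu and Zhao (2026) give recent developments. Such bounds also underlie the stochastically extended adversarial (SEA) model of Sachs et al. (2022).

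On $\mathbb R^d$, we follow Zhao et al. (2026a) and measure the change at the comparator. With $d_t=\|\nabla f_t(u_{t-1})-\nabla f_{t-1}(u_{t-1})\|$, define the *gradient variation* and the *largest jump* by

$$
V_T=\sum_{t=2}^T d_t^2,\qquad J_T=\max\{\gamma,\ \|\nabla f_1(0)\|,\ d_2,\dots,d_T\}.
$$

Here $\gamma>0$ is an arbitrary initial scale. For a fixed comparator we write $V_T(u)$ and $J_T(u)$.

Both quantities depend only on the losses and the comparator. In contrast,

$$
G=\max\{\gamma,\|g_1\|,\dots,\|g_T\|\}
$$

depends on the learner's trajectory. For non-Lipschitz losses, such as the square loss, it has no a priori bound.

### 1.2. Parameter-Free Online Learning

An algorithm is *fully adaptive* if it is given neither $\|u\|$ nor $G$. Full adaptivity has a price (Cutkosky and Boahen, 2017). For linear losses, Cutkosky and Mhammedi (2024) showed that this price is, up to logarithms, a conjugate pair of penalties such as $\|u\|^2+G^2$. Kwon (2026) and Grand-Clément et al. (2026) give further fully adaptive methods whose bounds are expressed through gradient norms.

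Two other results allow large gradients but use side information. Jacobsen and Cutkosky (2023) allow $\|g_t\|\le G_0+L\|w_t\|$ with known constants, and pay $L\|u\|^2\sqrt T$. The optimistic method of Martínez-Rubio and Orabona (2026) must receive a valid bound on each prediction error before it plays.

For gradient variation, the closest work is Zhao et al. (2026a), which improves on Wang et al. (2025). They attain $\tilde O(\|u\|\sqrt{V_T(u)}+(1+L)\|u\|^2)$ plus a penalty. The penalty is $G^2$ for an algorithm that needs a line search, and $G^4$ for a closed-form algorithm. They ask whether an efficient method can avoid $G^4$.

Even $G^2$ is not a lower-order term in general. We show that their line-search algorithm can have regret $\Omega(T^2)$ on smooth losses with $V_T(0)=O(1)$. This leads to a broader question:

> *Can a closed-form, fully adaptive algorithm have gradient-variation regret that does not involve $G$ at all, and what must it pay for this?*

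### 1.3. Our Contributions

We answer both questions with one algorithm, whose input is a penalty function $\psi$. Table 1 lists three choices of $\psi$.

**Table 1.** Fully adaptive regret, with $\gamma=1$ and $J=J_T(u)$. Every row also contains $\|u\|\sqrt{V_T(u)}+L\|u\|^2$. Logarithmic factors are omitted.

| Reference | Additional terms | Update |
|---|---|---|
| Zhao et al. (2026a), Alg. 1 | $\lVert u\rVert^2+G^2$ | line search, $O(d+\log T)$ |
| Zhao et al. (2026a), Alg. 2 | $\lVert u\rVert^2+G^4$ | closed form, $O(d)$ |
| **Ours**, Corollary 4(a) | $\lVert u\rVert^2+G^2$ | closed form, $O(d)$ |
| **Ours**, Corollary 4(b) | $\lVert u\rVert^2+\min\{G^2,\ J^2+e^{O(L)}\}$ | closed form, $O(d)$ |
| **Ours**, Corollary 4(c), $p>2$ | $\lVert u\rVert^p+\min\{G^{\frac p{p-1}},\ J^{\frac p{p-1}}+L^{\frac p{p-2}}\}$ | closed form, $O(d)$ |

**Fully-adaptive regret.** Theorem 2 is an optimistic regret bound whose penalties form a conjugate pair with no logarithmic factors. It yields our main result, Theorem 3, which needs no Lipschitz assumption. For superquadratic $\psi$, the bound stays constant as $T$ grows whenever $V_T(u)$ does.

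**Lower bound.** Theorem 6 shows that, given the penalty on $\|u\|$, our penalty on $(J,L)$ is optimal up to constants. In particular, a quadratic penalty on $\|u\|$ is incompatible with a $G$-free bound of this form when $L$ is unknown.

**Applications.** We remove the terms $G^4$ and $GP_T$ from the dynamic regret bound of Zhao et al. (2026a), and extend it to non-Lipschitz losses. We also obtain an accelerated stochastic method that is given no information about the problem.

**Notations.** Norms are Euclidean, $\log_+x=\max\{1,\ln x\}$, and $\mathcal D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. An optimistic learner sees a hint $h_t$ before playing. We write

$$
\delta_t=\|g_t-h_t\|,\qquad \bar V_T=\gamma^2+\sum_{t=1}^T\delta_t^2,\qquad S_T=\sum_{t=2}^T\delta_t^2,\qquad H_T=\max\{\gamma,\delta_1,\dots,\delta_T\}.
$$

We set $g_0=0$ and take $L>0$.

**Organization.** Section 2 gives the reduction. Section 3 contains the algorithm, the main theorem and the lower bound. Section 4 treats applications, and Section 5 concludes. Proofs are in the appendices.

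## 2. Warm Up: From Prediction Errors to Comparator Jumps

Fix an increasing concave bijection $\omega:[0,\infty)\to[0,\infty)$. It defines a *penalty* and its conjugate,

$$
\psi(r)=\int_0^r\omega^{-1}(x)\,dx,\qquad \psi^*(s)=\int_0^s\omega(x)\,dx=\sup_{r\ge0}\{rs-\psi(r)\}.
$$

For example, $\omega(s)=s^{1/(p-1)}$ with $p\ge2$ gives $\psi(r)=r^p/p$. For smooth losses the relevant conjugate has two arguments:

$$
\Gamma_\psi(J,L)=\sup_{r\ge0}\{Jr+Lr^2-\psi(r)\}.
$$

It is finite for all $J$ and $L$ exactly when $\psi$ is superquadratic, meaning $\psi(r)/r^2\to\infty$.

**Theorem 1 (Lipschitz-Free Reduction).** *Let $f_1,\dots,f_T$ be convex and $L$-smooth, and let $w_1=0$ and $h_t=g_{t-1}$. Suppose that numbers $A,B\ge0$ and $C>0$, possibly depending on the run, satisfy*

$$
\sum_{t=1}^T\langle g_t,w_t-u_t\rangle\le A+B\sqrt{S_T}+C\psi^*(H_T).\tag{1}
$$

*Then*

$$
\mathrm{Reg}_T(u_{1:T})\le A+B\sqrt{V_T}+8LB^2+\tfrac14LMP_T+C\min\{4\psi^*(G),\ \Gamma_\psi(J_T,8CL)\}.
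$$

*If $S_T>4V_T+(64LB)^2$, the two terms containing $B$ can be omitted.*

The proof is in Appendix A. As in Yan et al. (2024) and Zhao et al. (2026a, Theorem 1), it keeps the negative Bregman term created by linearization. Those works use that term to control the cumulative prediction error. We spend half of it on the largest error $H_T$.

To use the theorem with unknown $L$, we need an optimistic algorithm that supports superquadratic $\psi$. Its penalty must also involve only the errors $\delta_t$, and not the gradients themselves.

## 3. Fully-Adaptive Bounds without a Lipschitz Constant

### 3.1. A Closed-Form Algorithm via Soft Thresholding

Zhao et al. (2026a) absorb unexpectedly large errors by adding a quadratic to a comparator-adaptive regularizer. Inverting the gradient of that sum is what requires a line search. We keep their idea of limiting the learner's sensitivity, but specify the inverse map directly.

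For a threshold $\tau>0$ and a sharpness $k\ge1$, let

$$
q_{\tau,k}(s)=\begin{cases}\dfrac{s}{1+2k}\exp\!\big(k(s^2/\tau^2-1)\big),&0\le s\le\tau,\\[2mm] s-\tau+\dfrac{\tau}{1+2k},&s\ge\tau,\end{cases}
$$

$$
m_{\tau,k}(s)=\min\Big\{\omega\big(q_{\tau,k}(s)\big),\ \frac{\omega(\tau)}{\tau}\,q_{\tau,k}(s)\Big\}.
$$

Below $\tau$, the function $m_{\tau,k}$ is the derivative of a Gaussian potential, as in McMahan and Orabona (2014). Far above $\tau$, it is a shifted dual-averaging map for the regularizer $\psi$.

---

**Algorithm 1: Soft-Thresholded Optimistic Dual Averaging**

**Input:** $\omega$ and $\gamma>0$.

**Initialize:** $\theta_0=0$, $\bar V_0=\gamma^2$, $\mu_0=\gamma$, $\ell_0=1$.

**Define:** $\lambda(x)=1+\ln x+\ln(1+\ln x)$, $\ \tau_t=16\sqrt{\ell_t\bar V_t}$, $\ k_t=\min\{\ell_t,\tau_t/(16\mu_t)\}$.

**For** $t=1,2,\dots$:

1. Receive $h_t$ and set $z_t=\theta_{t-1}-h_t$.
2. Play $w_t=m_{\tau_{t-1},k_{t-1}}(\|z_t\|)\,z_t/\|z_t\|$, or $w_t=0$ if $z_t=0$.
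3. Observe $g_t$. Set $\theta_t=\theta_{t-1}-g_t$ and $\bar V_t=\bar V_{t-1}+\delta_t^2$.
4. Set $\mu_t=\delta_t$ if $\delta_t>2\mu_{t-1}$, and $\mu_t=\mu_{t-1}$ otherwise.
5. Set $\ell_t=\max\{\ell_{t-1},\lambda(\bar V_t/\mu_t^2)\}$.

---

**Theorem 2 (Fully-Adaptive Optimistic Regret).** *For arbitrary gradients and hints, every $T\ge1$ and every $u\in\mathbb R^d$, Algorithm 1 satisfies*

$$
\sum_{t=1}^T\langle g_t,w_t-u\rangle\le32\|u\|\sqrt{\ell_T\bar V_T}+\psi(\|u\|)+302\,\psi^*(H_T),
$$

*where $\ell_T\le1+2\ln(1+4T)$. Each round takes $O(d)$ operations and two evaluations of $\omega$.*

Small errors are paid for by raising the threshold. An error $\delta$ of any size costs only $O(\psi^*(\delta))$, because $q_{\tau,k}$ is 1-Lipschitz. We invoke this second bound only when the scale $\mu_t$ more than doubles, so these costs form a geometric series.

On those rounds the sharpness $k_t$ may decrease. This avoids the usual additional term $\|u\|H_T\log T$.

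### 3.2. Implication to Gradient-Variation Regret

**Theorem 3 (Main Result).** *There is a universal constant $c$ such that, for all convex $L$-smooth losses, all $T\ge1$ and all $u\in\mathbb R^d$, Algorithm 1 with $h_t=g_{t-1}$ satisfies*

$$
\mathrm{Reg}_T(u)\le c\Big(\|u\|\sqrt{V_T(u)\Lambda_T}+L\|u\|^2\Lambda_T+\psi(\|u\|)+\min\big\{\psi^*(G),\ \Gamma_\psi(J_T(u),cL)\big\}\Big),
$$

*where*

$$
\Lambda_T=\log_+\min\Big\{T,\ \frac{V_T(u)+L^2\|u\|^2}{\gamma^2}\Big\}.
$$

**Corollary 4.** *Write $J=J_T(u)$. The regret in Theorem 3 is $O\big(\|u\|\sqrt{V_T(u)\Lambda_T}+L\|u\|^2\Lambda_T+\mathcal E\big)$ in each of the following cases.*

- *(a) For $\omega(s)=s/\beta$ with $\beta>0$: $\ \mathcal E=\beta\|u\|^2+G^2/\beta$.*
- *(b) For $\omega(s)=s/\ln(e^2+s)$: $\ \mathcal E=\|u\|^2\log_+\|u\|+\min\{G^2,\ J^2+e^{O(L)}\}$.*
- *(c) For $\omega(s)=s^{1/(p-1)}$ with $p>2$: $\ \mathcal E=\|u\|^p+\min\{G^{p/(p-1)},\ J^{p/(p-1)}+L^{p/(p-2)}\}$, with constants depending on $p$.*

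Part (a) resolves the open problem of Zhao et al. (2026a). Part (b) is a single closed-form algorithm that matches both of their bounds up to logarithms and also has a $G$-free bound. Part (c) with $p=4$ is the bound in the abstract.

For very small comparators, their logarithm $\log_+(\|u\|\sqrt T/\epsilon)$ can be smaller than $\Lambda_T$. Algorithm 1 has this refinement too.

**Proposition 5.** *Corollary 4(a) remains true with $\Lambda_T$ replaced by $\log_+\big(\beta\|u\|\sqrt T\,(\log_+T)/\gamma\big)$.*

Take $\beta=\gamma/\epsilon$, and treat $\log\log T$ as a constant, as they do. Then the bound of Proposition 5 is at most a constant times each of their two bounds, for all parameter values.

### 3.3. A Matching Lower Bound

A learner with a mild penalty on $\|u\|$ must move far from the origin before it has gained much. A single curved loss can then punish it. Cutkosky and Boahen (2017) and Cutkosky and Mhammedi (2024) use adversaries of this kind with a final linear loss.

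**Theorem 6.** *Let $d=1$, and consider any deterministic algorithm, even one that observes the whole of each loss. Suppose that for some function $b\ge0$, on the sequence $f_t(w)=-\gamma w$, it satisfies*

$$
\mathrm{Reg}_T(u)\le b(u)+\gamma uT/4\qquad\text{for all }T\ge1,\ u>0.
$$

*Then for all $r>0$, $J\ge\gamma$ and $L>0$, there are $T\le1+2b(2r)/(\gamma r)$ and convex $L$-smooth losses with $J_T(0)\le J$ and $V_T(0)\le J^2$ on which*

$$
\mathrm{Reg}_T(0)\ge(J-\gamma)r+\tfrac L2r^2-2b(2r).
$$

**Corollary 7.** *Suppose that on $f_t(w)=-\gamma w$ a deterministic algorithm has regret $O(1+\psi(u)+u\kappa_T)$ for $u>0$, where $\kappa_T=o(T)$. There are constants $A,C>0$, independent of $J$ and $L$, such that the following hold.*

1. *For $J\ge2\gamma$, the supremum of $\mathrm{Reg}_T(0)$ over all $T$ and all convex $L$-smooth sequences with $J_T(0)\le J$ and $V_T(0)\le J^2$ is at least*

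$$
2C\,\Gamma_\psi\Big(\frac J{8C},\frac L{16C}\Big)-2A.
$$

2. *If $\psi(u)=u^2$ and $L>16C$, then for infinitely many $T$ there are convex $L$-smooth sequences with $V_T(0)\le\gamma^2$ and $\mathrm{Reg}_T(0)=\Omega(T^2)$.*

At $u=0$, Theorem 3 gives the upper bound $c\,\Gamma_\psi(J,cL)$, so the two bounds differ only in constants. In particular, the exponents of $J$ and $L$ in Corollary 4(c) are optimal, and the exponential in Corollary 4(b) is unavoidable.

Algorithm 1 of Zhao et al. (2026a) has regret $O(1+u^2+u\log_+(uT))$ on the constant sequence, by the bound in their Appendix B.1. Part 2 therefore applies to it, and also to our own quadratic instance.

## 4. Applications

### 4.1. Dynamic Regret and the SEA Model

Like Zhao et al. (2026a), we use the magnitude–direction decomposition of Cutkosky and Orabona (2018), in the dynamic form of Jacobsen and Cutkosky (2022). The direction learner is an optimistic ensemble in the style of Zhao et al. (2020), specified in Appendix C.1.

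---

**Algorithm 2: Dynamic Regret Minimization**

**For** $t=1,2,\dots$:

1. Give $h_t=g_{t-1}$ to the direction learner, and receive $x_t$ with $\|x_t\|\le1$.
2. Give $\langle h_t,x_t\rangle$ to a one-dimensional copy of Algorithm 1, and receive $y_t$.
3. Play $w_t=y_tx_t$. Send $g_t$ and $\langle g_t,x_t\rangle$ to the two learners, respectively.

---

**Theorem 8.** *Let $R^2=M^2\log_+T+MP_T$. There is a universal constant $c$ such that, for convex $L$-smooth losses and every $u_{1:T}$, Algorithm 2 satisfies*

$$
\mathrm{Reg}_T(u_{1:T})\le c\Big(R\sqrt{V_T+J_T^2}+LR^2+\psi(M)+\min\{\psi^*(G),\ \Gamma_\psi(J_T,cL)\}\Big).
$$

*Round $t$ takes $O(d\log_+t)$ time.*

**The SEA model.** Suppose that the $f_t$ are drawn independently from fixed distributions over convex $L$-smooth functions, with means $F_t$, and that $u_{1:T}$ is deterministic. Put

$$
\Sigma_{1:T}^2=\sum_{t=2}^T\|\nabla F_t(u_{t-1})-\nabla F_{t-1}(u_{t-1})\|^2,\qquad 
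\sigma_{1:T}^2=\sum_{t=2}^T\ \sum_{s\in\{t-1,t\}}\mathbb E\|\nabla f_s(u_{t-1})-\nabla F_s(u_{t-1})\|^2 .
$$

Independence gives $\mathbb EV_T=\sigma_{1:T}^2+\Sigma_{1:T}^2$. Let $\bar J^2=\mathbb EJ_T^2$. Theorem 8 with $\psi(r)=r^4/4$ and Jensen's inequality yield

$$
\mathbb E\,\mathrm{Reg}_T(u_{1:T})=O\Big(R\sqrt{\sigma_{1:T}^2+\Sigma_{1:T}^2+\bar J^2}+LR^2+M^4+\bar J^{4/3}+L^2\Big).
$$

This covers least squares with bounded features and unbounded labels of finite variance.

### 4.2. Accelerated Stochastic Optimization

Let $F$ be convex and $L$-smooth on $\mathbb R^d$, with a minimizer $u$. A query at $x_t$ returns $\hat g_t=\nabla F(x_t)+\xi_t$, where $\xi_t$ has mean zero given the past and $\mathbb E\|\xi_t\|^2\le\sigma^2$.

We use the optimistic online-to-batch conversion of Cutkosky (2019) and Joulani et al. (2020). With $\hat g_0=0$, it sets

$$
h_t=t\hat g_{t-1},\qquad x_t=\frac{2}{t(t+1)}\sum_{s=1}^tsw_s,\qquad g_t=t\hat g_t .
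$$

**Theorem 9.** *Let $\nu_T^2=\mathbb E\max_{t\le T}\|\xi_t\|^2$. If $w_t$ is produced by Algorithm 1 with $\omega(s)=s^{1/3}$ and $\gamma=1$, then for all $T\ge1$,*

$$
\mathbb EF(x_T)-F(u)=O\bigg(\frac{L\|u\|^2\log_+T}{T^2}+\sigma\|u\|\sqrt{\frac{\log_+T}{T}}+\frac{1+L^2+\|u\|^4}{T^2}+\frac{\nu_T^{4/3}}{T^{2/3}}\bigg).
$$

For bounded or sub-Gaussian noise, the last term is $o(T^{-1/2})$. The choice of penalty matters here. The weighted noise has size of order $T\sigma$, so a bound containing $G^2$ or $G^4$ would not imply convergence.

Related accelerated methods use loose bounds on the parameters (Kreisler et al., 2024), auto-conditioning (Ji and Lan, 2026), grid search (Zhao et al., 2026b), or exact gradients with rollbacks (Martínez-Rubio and Orabona, 2026). Theorem 9 uses a single run with one query per round.

## 5. Conclusion

A closed-form algorithm attains fully adaptive gradient-variation regret on all smooth convex losses. Given a penalty $\psi(\|u\|)$, the price of not knowing the jump size or the smoothness is $\Gamma_\psi(J,L)$, up to constants.

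Some questions remain. The factor $\sqrt{\log T}$ in the leading term is already necessary for linear losses when the regret at the origin is bounded (Streeter and McMahan, 2012). We do not know whether the logarithm multiplying $L\|u\|^2$ is necessary. We have also made no attempt to optimize numerical constants.

## Appendix A. Proofs for Section 2

Concavity of $\omega$ and $\omega(0)=0$ imply that $\rho(s):=\omega(s)/s$ is non-increasing, and that

$$
s\,\omega(s)\le2\psi^*(s),\qquad 2\psi^*(s)\le\psi^*(2s)\le4\psi^*(s).\tag{2}
$$

**Proof of Theorem 1.** Let $D=\sum_t\mathcal D_{f_t}(u_t,w_t)$, so that

$$
\mathrm{Reg}_T(u_{1:T})=\sum_t\langle g_t,w_t-u_t\rangle-D.
$$

Let $e_t=\|g_t-\nabla f_t(u_t)\|$. Lemma 13 gives $\sum_te_t^2\le2LD$. For $t\ge2$, the triangle inequality and smoothness give

$$
\delta_t\le d_t+\zeta_t,\qquad \zeta_t:=e_t+e_{t-1}+L\|u_t-u_{t-1}\|.
$$

Put $Z=(\sum_{t\ge2}\zeta_t^2)^{1/2}$. Since $\sum_t\|u_t-u_{t-1}\|^2\le2MP_T$, we have $Z\le2\sqrt{2LD}+L\sqrt{2MP_T}$. Hence $Z^2\le16LD+4L^2MP_T$. Together with $\delta_1=\|\nabla f_1(0)\|$, this gives

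$$
\sqrt{S_T}\le\sqrt{V_T}+Z,\qquad H_T\le J_T+Z,\qquad -D\le\frac{LMP_T}4-\frac{Z^2}{16L}.
$$

Split the negative term into halves. The inequality $xZ-Z^2/(32L)\le8Lx^2$ gives

$$
B\sqrt{S_T}-\frac{Z^2}{32L}\le B\sqrt{V_T}+8LB^2,\tag{3}
$$

$$
C\psi^*(H_T)-\frac{Z^2}{32L}\le\sup_{r\ge0}\Big\{C\big(J_Tr-\psi(r)\big)+CrZ-\frac{Z^2}{32L}\Big\}\le C\,\Gamma_\psi(J_T,8CL).\tag{4}
$$

The left side of (4) is also at most $4C\psi^*(G)$, by $H_T\le2G$ and (2). Combining these estimates with (1) proves the bound.

For the last claim, suppose that the left side of (3) is positive. Then $Z^2<32LB\sqrt{S_T}$, so

$$
S_T\le2V_T+2Z^2\le2V_T+64LB\sqrt{S_T}\le2V_T+\tfrac12S_T+\tfrac12(64LB)^2 .
$$

Thus $S_T\le4V_T+(64LB)^2$. ∎

## Appendix B. Proofs for Section 3

### B.1. The Soft-Thresholded Potential

Define

$$
\Phi_{\tau,k}(\theta)=\int_0^{\|\theta\|}m_{\tau,k}(s)\,ds,\qquad a(k)=\frac{e^{-k}}{1+2k}.
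$$

We drop the subscripts $\tau,k$ when they are fixed. The function $m$ is continuous and non-decreasing, with $m(0)=0$. Hence $\Phi$ is convex and continuously differentiable, with $\nabla\Phi(z)=m(\|z\|)z/\|z\|$.

For $0\le s\le\tau$ we have $q(s)\le\tau$, and therefore

$$
m(s)=\rho(\tau)\,a(k)\,s\,e^{ks^2/\tau^2}.\tag{5}
$$

**Lemma 10.** *Let $\tau>0$, $k\ge1$, $\theta,z\in\mathbb R^d$ and $\delta=\|\theta-z\|$.*

- *(i) $m_{\tau,k}(s)$ is non-increasing in $\tau$ and in $k$.*
- *(ii) $\mathcal D_\Phi(\theta,z)\le3\psi^*(\delta)$.*
- *(iii) If $\delta\le\tau/(8k)$, then $\mathcal D_\Phi(\theta,z)\le\rho(\tau)\,q'(\|\theta\|)\,\delta^2$.*

**Proof.** (i) With $x=\min\{1,s/\tau\}$,

$$
q'(s)=\frac{1+2kx^2}{1+2k}\,e^{-k(1-x^2)}=\Big(x^2+\frac{1-x^2}{1+2k}\Big)e^{-k(1-x^2)}\in(0,1].\tag{6}
$$

This is non-decreasing in $s$, and non-increasing in $\tau$ and $k$. Since $q(0)=0$ and $\rho$ is non-increasing, (i) follows.

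For the other two parts, note that $y\mapsto\min\{\omega(y),\rho(\tau)y\}$ is concave and vanishes at zero, so it is subadditive. For $s_1\le s_2$ this gives

$$
0\le m(s_2)-m(s_1)\le\min\{\omega(s_2-s_1),\ \rho(\tau)q'(s_2)(s_2-s_1)\}.\tag{7}
$$

Let $z_i=s_iv_i$ with unit vectors $v_i$ and $0<s_1\le s_2$. The case $s_1=0$ follows by continuity. We have

$$
\|z_1-z_2\|^2=(s_2-s_1)^2+s_1s_2\|v_1-v_2\|^2,\tag{8}
$$

$$
\|\nabla\Phi(z_1)-\nabla\Phi(z_2)\|^2=(m(s_2)-m(s_1))^2+m(s_1)m(s_2)\|v_1-v_2\|^2.\tag{9}
$$

(ii) Let $\Delta=\|z_1-z_2\|$. By (8), $\|v_1-v_2\|\le\min\{2,\Delta/s_1\}$. The triangle inequality and (7) give

$$
\|\nabla\Phi(z_1)-\nabla\Phi(z_2)\|\le\omega(\Delta)+\omega(s_1)\min\{2,\Delta/s_1\}\le3\omega(\Delta).
$$

The last step uses monotonicity of $\omega$ if $s_1\le\Delta$, and of $\rho$ otherwise. Integrating along the segment from $z$ to $\theta$ proves (ii).

(iii) By (7)–(9), $\nabla\Phi$ is $\rho(\tau)q'(s)$-Lipschitz on the ball of radius $s$. Hence

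$$
\mathcal D_\Phi(\theta,z)\le\tfrac12\rho(\tau)\,q'(\|\theta\|+\delta)\,\delta^2 .
$$

On $[0,\tau)$,

$$
(\ln q')'=\frac1\tau\Big(\frac{4kx}{1+2kx^2}+2kx\Big)\le\frac{\sqrt{2k}+2k}\tau\le\frac{4k}\tau,
$$

and $q'$ is constant from $\tau$ on. Thus $q'(\|\theta\|+\delta)\le e^{1/2}q'(\|\theta\|)\le2q'(\|\theta\|)$. ∎

**Lemma 11.** *Suppose that $\delta=\|\theta-z\|\le\tau/(8k)$, $k_+\ge k\ge1$ and $\tau_+^2\ge\tau^2+16k\delta^2$. Then*

$$
\mathcal D_{\Phi_{\tau,k}}(\theta,z)+\Phi_{\tau_+,k_+}(\theta)-\Phi_{\tau,k}(\theta)\le5\rho(\tau)\,a(k)\,\delta^2 .
$$

**Proof.** Write $K=\rho(\tau)a(k)$ and $X=k\min\{1,\|\theta\|/\tau\}^2$. By Lemma 10(iii) and (6), the divergence is at most $K\delta^2(1+2X)e^X$.

Let $\varepsilon=16k\delta^2/\tau^2$. Then $\varepsilon\le k\varepsilon\le1/4$ and $\tau_+\ge\tau\sqrt{1+\varepsilon}$. For $s\le\tau$, put $y=ks^2/\tau^2\le k$. By (5), Lemma 10(i) and monotonicity of $\rho$,

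$$
m_{\tau,k}(s)=Kse^y,\qquad m_{\tau_+,k_+}(s)\le Kse^{y/(1+\varepsilon)} .
$$

Using $1-e^{-v}\ge v/(1+v)$ with $v=y\varepsilon/(1+\varepsilon)$, we obtain

$$
m_{\tau,k}(s)-m_{\tau_+,k_+}(s)\ge Kse^y\,\frac{y\varepsilon}{1+\varepsilon+y\varepsilon}\ge\frac{K\varepsilon}2\,s\,ye^y .
$$

For $s>\tau$ the difference is non-negative, by Lemma 10(i). Since $s\,ds=\tau^2dy/(2k)$,

$$
\Phi_{\tau,k}(\theta)-\Phi_{\tau_+,k_+}(\theta)\ge\frac{K\varepsilon\tau^2}{4k}\int_0^Xye^y\,dy=4K\delta^2\big((X-1)e^X+1\big).
$$

The quantity in the lemma is therefore at most $K\delta^2\big((5-2X)e^X-4\big)$. The last factor is largest at $X=3/2$, where it equals $2e^{3/2}-4<5$. ∎

### B.2. Proof of Theorem 2

Write $q_t,m_t,\Phi_t$ for the functions with parameters $(\tau_t,k_t)$, and let $N_t=\bar V_t/\mu_t^2$. The sequences $\mu_t,\ell_t,\tau_t$ are non-decreasing. Moreover, $\gamma\le\mu_t\le H_t$, $\mu_t\le\tau_t$ and $\delta_t\le2\mu_t$. The definitions give

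$$
1\le N_t\le1+4t,\qquad k_t\ge\min\{\lambda(N_t),\sqrt{N_t}\}\ge1,\qquad \tau_t^2-\tau_{t-1}^2\ge256\,\ell_t\delta_t^2.\tag{10}
$$

In particular, $\ell_T\le\lambda(1+4T)\le1+2\ln(1+4T)$.

Since $w_t=\nabla\Phi_{t-1}(z_t)$, Lemma 14 gives

$$
\sum_{t=1}^T\langle g_t,w_t-u\rangle\le\langle\theta_T,u\rangle-\Phi_T(\theta_T)+\sum_{t=1}^Tc_t,\tag{11}
$$

where $c_t=\mathcal D_{\Phi_{t-1}}(\theta_t,z_t)+\Phi_t(\theta_t)-\Phi_{t-1}(\theta_t)$. Note that $\|\theta_t-z_t\|=\delta_t$. Call round $t$ *regular* if $\delta_t\le2\mu_{t-1}$, and a *rescaling round* otherwise.

**Regular rounds.** Fix a value $\mu$ taken by $\mu_0,\dots,\mu_T$. The regular rounds with $\mu_t=\mu$ form an interval $I$, possibly empty. For $t\in I$ we have $\delta_t\le2\mu\le\tau_{t-1}/(8k_{t-1})$ and $k_t\ge k_{t-1}$. By (10), Lemma 11 applies and gives

$$
c_t\le5\rho(\mu)\,a(k_{t-1})\,\delta_t^2 .
$$

Since $a$ is decreasing, (10) also gives $a(k_{t-1})\le\varphi(N_{t-1})$, where

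$$
\varphi(N)=\frac1{2eN(1+\ln N)^2}+\frac{e^{-\sqrt N}}3 .
$$

This function is decreasing, with $\varphi(1)=\frac5{6e}$ and $\int_1^\infty\varphi=\frac{11}{6e}$. On $I$ we have $N_t-N_{t-1}=\delta_t^2/\mu^2\le4$, so

$$
\sum_{t\in I}(N_t-N_{t-1})\varphi(N_{t-1})\le4\sum_{t\in I}\big(\varphi(N_{t-1})-\varphi(N_t)\big)+\int_1^\infty\varphi\le\frac{31}{6e}<2 .
$$

By (2), it follows that $\sum_{t\in I}c_t\le10\mu\,\omega(\mu)\le20\psi^*(\mu)$.

**Rescaling rounds.** Here $\delta_t=\mu_t$, so Lemma 10(ii) bounds the divergence by $3\psi^*(\mu_t)$. If $k_t\ge k_{t-1}$, then $\Phi_t\le\Phi_{t-1}$ by Lemma 10(i).

Suppose instead that $k_t<k_{t-1}$. Then $k_t<\ell_t$, so $\tau_t=16\mu_tk_t\le16\mu_t\ell_t$. By (10),

$$
\tau_t-\tau_{t-1}\ge\frac{256\,\ell_t\mu_t^2}{2\tau_t}\ge8\mu_t=\frac{\tau_t}{2k_t}.
$$

For $s\ge\tau_t$, this implies $q_t(s)\le s-\tau_{t-1}\le q_{t-1}(s)$, and hence $m_t(s)\le m_{t-1}(s)$. Using (5) and (2), we obtain

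$$
\Phi_t(\theta_t)-\Phi_{t-1}(\theta_t)\le\int_0^{\tau_t}m_t(s)\,ds\le\frac{\rho(\tau_t)\,\tau_t^2}{2k_t(1+2k_t)}\le64\mu_t^2\rho(\mu_t)\le128\psi^*(\mu_t).
$$

In both cases $c_t\le131\psi^*(\mu_t)$.

**Summation.** Each distinct value $\mu$ contributes at most $151\psi^*(\mu)$. Successive values more than double, and the last is at most $H_T$. Thus (2) gives

$$
\sum_{t=1}^Tc_t\le302\,\psi^*(H_T).\tag{12}
$$

**The comparator term.** For $s\ge2\tau_T$ we have $q_T(s)\ge s-\tau_T\ge\tau_T$, so $m_T(s)=\omega(q_T(s))\ge\omega(s-2\tau_T)$. Hence $\Phi_T(\theta)\ge\psi^*(\max\{0,\|\theta\|-2\tau_T\})$. The Fenchel–Young inequality then gives

$$
\langle\theta_T,u\rangle-\Phi_T(\theta_T)\le2\tau_T\|u\|+\psi(\|u\|).\tag{13}
$$

Substituting (12) and (13) into (11) completes the proof. ∎

### B.3. Proofs of Theorem 3 and Corollary 4

**Proof of Theorem 3.** We have $N_t\le\bar V_T/\mu_1^2$ for $0\le t\le T$, and $\bar V_1\le5\mu_1^2$. Since $\lambda(x)\le1+2\ln x\le2x$, it follows that

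$$
\ell_T\le1+2\ln(5+S_T/\gamma^2),\qquad \ell_T\bar V_1\le10\bar V_T.\tag{14}
$$

Now $\bar V_T=\bar V_1+S_T$ and $\bar V_1\le2H_T^2$. Therefore

$$
\ell\,\bar V_T\le20H_T^2+11\,\ell\,S_T\qquad\text{for every }\ell\in[1,\ell_T].\tag{15}
$$

Combining Theorem 2, (15) and $\|u\|H_T\le\psi(\|u\|)+\psi^*(H_T)$ gives, for arbitrary gradients and hints,

$$
\sum_{t=1}^T\langle g_t,w_t-u\rangle\le145\,\psi(\|u\|)+107\|u\|\sqrt{\ell_TS_T}+446\,\psi^*(H_T).\tag{16}
$$

As $h_1=0$, we have $w_1=0$. Apply Theorem 1 with $B=107\|u\|\sqrt{\ell_T}$ and $P_T=0$. If $S_T>4V_T(u)+(64LB)^2$, the terms containing $B$ disappear and we are done.

Otherwise $S_T=O\big(\ell_T(V_T(u)+L^2\|u\|^2)\big)$, and (14) gives

$$
\ell_T\le O(1)+2\ln\ell_T+2\log_+\frac{V_T(u)+L^2\|u\|^2}{\gamma^2}.
$$

Use $2\ln\ell_T\le\ell_T/2+O(1)$ and rearrange. Since also $\ell_T=O(\log_+T)$, we get $\ell_T=O(\Lambda_T)$. ∎

**Proof of Corollary 4.** In (a), $\psi(r)=\beta r^2/2$ and $\psi^*(s)=s^2/(2\beta)$. For the other parts we use

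$$
\Gamma_\psi(J,cL)\le\sup_{r\ge0}\{Jr-\psi(r)/2\}+\sup_{r\ge0}\{cLr^2-\psi(r)/2\}.
$$

In (c), $\psi(r)=r^p/p$. The two suprema are constant multiples of $J^{p/(p-1)}$ and $L^{p/(p-2)}$, and $\psi^*(G)\le G^{p/(p-1)}$.

In (b), put $y=e^2+s$ and $l=\ln y\ge2$. Then

$$
\omega'=\frac1l-\frac s{yl^2}>0,\qquad \omega''=-\frac1{yl^2}-\frac{e^2}{y^2l^2}+\frac{2s}{y^2l^3}<0,
$$

so $\omega$ is admissible. Since $\omega(s)\le s/2$, we have $\psi^*(G)\le G^2/4$. Also $\omega^{-1}(r)=\Theta(r\log_+r)$, so $\psi(r)=\Theta(r^2\log_+r)$. The first supremum is thus $O(J^2)$. The expression in the second is positive only when $\log_+r=O(L)$, so that supremum is at most $e^{O(L)}$. ∎

### B.4. Proof of Proposition 5

Drop the index $T$, and let $r=\|u\|$. The case $r=0$ is immediate, so assume $r>0$. Put

$$
K=\frac{\beta r\sqrt T\,\log_+T}{H},\qquad Q=\langle\theta,u\rangle-\Phi(\theta).
$$

We claim that

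$$
Q=O\big(r\sqrt{\bar V\log_+K}+\beta r^2+H^2/\beta\big).\tag{17}
$$

**Case $k<\ell$.** Here $\tau\le16H\ell$. If $\beta r\ell\le H$, then $\tau r\le16H^2/\beta$. Otherwise $K=\Omega(\sqrt T)$, and so $\ell=O(\log_+K)$. Either way, (13) implies (17).

**Case $k=\ell$.** Let $v=\tau^2/k=256\bar V$ and $a=a(k)$. By (5), $m(s)=ase^{s^2/v}/\beta$ on $[0,\tau]$. Define $s_0>0$ by

$$
s_0^2=v\ln\Big(e+\frac{\beta r}{a\sqrt v}\Big).
$$

If $s_0\le\tau$, then $m(s_0)\ge r$, so $Q\le\int_0^{\|\theta\|}(r-m(s))\,ds\le rs_0$. If $s_0>\tau$, then (13) gives $Q\le2rs_0+\beta r^2/2$.

It remains to bound $rs_0$. Since $k\le\lambda(1+4T)$, we have $1/a=O(T\log_+^2T)$. With $y=\beta r\sqrt{\bar V}/H^2$, this gives $\beta r/(a\sqrt v)=O(K^2/y)$. Hence $s_0^2=O\big(\bar V(\log_+K+1/y)\big)$. Finally,

$$
r\sqrt{\bar V/y}=\big(r\sqrt{\bar V}\cdot H^2/\beta\big)^{1/2}\le r\sqrt{\bar V}+H^2/\beta,
$$

which proves (17).

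Let $\Lambda'$ be the logarithm in the proposition. Since $H\ge\gamma$, we have $\log_+K\le\Lambda'$. Take the better of (13) and (17) in (11). Then apply (12), the inequality (15) with $\min\{\ell_T,\Lambda'\}$, and $rH\le\beta r^2+H^2/\beta$. This yields (1) with $A=O(\beta r^2)$, $B=O(r\sqrt{\Lambda'})$ and $C=O(1)$. Theorem 1 finishes the proof. ∎

### B.5. Proofs of Theorem 6 and Corollary 7

**Proof of Theorem 6.** Run the algorithm on $f_t(w)=-\gamma w$. If $w_1,\dots,w_n<r$, then

$$
\gamma rn\le\mathrm{Reg}_n(2r)\le b(2r)+\gamma rn/2,
$$

so $\gamma rn\le2b(2r)$. Hence there is a first round $T$ with $w_T\ge r$, and $\gamma r(T-1)\le2b(2r)$.

Replace $f_T$ by $w\mapsto(J-\gamma)w+\frac L2w^2$. This does not change $w_1,\dots,w_T$. The new sequence has $J_T(0)\le J$ and $V_T(0)\le J^2$, and

$$
\mathrm{Reg}_T(0)\ge-\gamma r(T-1)+(J-\gamma)r+\tfrac L2r^2 .
$$

The claim follows. ∎

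**Proof of Corollary 7.** Let $K$ be the implied constant, and put $K'=\max\{0,\sup_T(K\kappa_T-\gamma T/4)\}<\infty$. Since $K'u\le\psi(u)+\psi^*(K')$, Theorem 6 applies with $b=A+C\psi$, where $A=K+\psi^*(K')$ and $C=K+1$.

For part 1, use $J-\gamma\ge J/2$, substitute $r'=2r$, and take the supremum over $r'$.

For part 2, take $J=\gamma$ and let $r\to\infty$. The regret is at least $(L/2-8C)r^2-2A$, while $T=O(r)$. Also $T\to\infty$, because $T$ is the first time a fixed real sequence reaches $r$. ∎

## Appendix C. Proofs for Section 4

### C.1. The Direction Learner

The learner restarts on each block $2^j\le t<2^{j+1}$, for $j\ge0$. Within block $j$, let

$$
U_t=\gamma^22^{-j}+\sum_{2^j\le s<t}\delta_s^2,
$$

and let $\Pi$ be the projection onto the unit ball. For $i=0,\dots,j$, run optimistic gradient descent (Chiang et al., 2012; Rakhlin and Sridharan, 2013) from $\hat x_{2^j,i}=0$:

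$$
x_{t,i}=\Pi(\hat x_{t,i}-\eta_{t,i}h_t),\qquad \hat x_{t+1,i}=\Pi(\hat x_{t,i}-\eta_{t,i}g_t),\qquad \eta_{t,i}=2^{i/2}/\sqrt{U_t}.
$$

Let $\pi$ be the probability vector with $\pi_i\propto2^{-i}$. The learner outputs $x_t=\sum_ip_{t,i}x_{t,i}$, where $p_t$ is the probability vector

$$
p_{t,i}\propto\pi_i\exp\Big(-\frac1{\sqrt{U_t}}\Big(\langle h_t,x_{t,i}\rangle+\sum_{2^j\le s<t}\langle g_s,x_{s,i}\rangle\Big)\Big).
$$

**Lemma 12.** *For all $v_1,\dots,v_T$ in the unit ball with path length $P$,*

$$
\sum_{t=1}^T\langle g_t,x_t-v_t\rangle=O\Big(\sqrt{(\log_+T+P)\,\bar V_T}\Big).
$$

**Proof.** Fix a block $j$, truncated at $T$. All sums below run over its rounds. Let $P_j$ be the path length inside the block, and put $U=\gamma^22^{-j}+\sum_t\delta_t^2$. Then

$$
\sum_t\delta_t\min\Big\{1,\frac{\delta_t}{\sqrt{U_t}}\Big\}\le\sum_t\frac{\sqrt2\,\delta_t^2}{\sqrt{U_t+\delta_t^2}}\le3\sqrt U.\tag{18}
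$$

**Base learners.** Omit the index $i$. The optimality conditions of the two projections give

$$
2\eta_t\langle g_t,\hat x_{t+1}-v_t\rangle\le\|\hat x_t-v_t\|^2-\|\hat x_{t+1}-v_t\|^2-\|\hat x_t-\hat x_{t+1}\|^2,
$$

$$
2\eta_t\langle h_t,x_t-\hat x_{t+1}\rangle\le\|\hat x_t-\hat x_{t+1}\|^2 .
$$

Also $\|x_t-\hat x_{t+1}\|\le\min\{2,\eta_t\delta_t\}$, because $\Pi$ is non-expansive. Therefore

$$
\langle g_t,x_t-v_t\rangle\le\frac{\|\hat x_t-v_t\|^2-\|\hat x_{t+1}-v_t\|^2}{2\eta_t}+\delta_t\min\{2,\eta_t\delta_t\}.
$$

The step sizes are non-increasing, squared distances are at most 4, and $\|\hat x_t-v_t\|^2\le\|\hat x_t-v_{t-1}\|^2+4\|v_t-v_{t-1}\|$. Telescoping and (18) bound the regret of learner $i$ by

$$
\big(2(1+P_j)\,2^{-i/2}+6\cdot2^{i/2}\big)\sqrt U .
$$

**Aggregation.** Apply Lemma 14 with losses $(\langle g_t,x_{t,i}\rangle)_i$, hints $(\langle h_t,x_{t,i}\rangle)_i$, and potentials

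$$
\Phi_{t-1}(\vartheta)=\sqrt{U_t}\,\ln\sum_i\pi_ie^{\vartheta_i/\sqrt{U_t}} .
$$

The final potential uses $U$ in place of $U_t$. The potentials are non-increasing in $t$, by the power mean inequality.

The loss and hint vectors differ by at most $\delta_t$ in each coordinate. The divergence on round $t$ is therefore at most $2\delta_t$, and by Hoeffding's lemma it is at most $\delta_t^2/(2\sqrt{U_t})$. The final potential is at least $\vartheta_i-\sqrt U\ln(1/\pi_i)$, and $\pi_i\ge2^{-i-1}$. By (18), the regret to learner $i$ is at most $(i+7)\sqrt U$.

**Combining.** Choose $i=\lfloor\log_2(1+P_j)\rfloor$, which is at most $j$ because $P_j\le2(2^j-1)$. The regret on the block is then $O(\sqrt{(1+P_j)U})$. There are $O(\log_+T)$ blocks, and their values of $U$ sum to at most $2\bar V_T$. The Cauchy–Schwarz inequality completes the proof. ∎

### C.2. Proof of Theorem 8

We have

$$
\sum_t\langle g_t,w_t-u_t\rangle=\sum_t\langle g_t,x_t\rangle(y_t-M)+M\sum_t\langle g_t,x_t-u_t/M\rangle,
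$$

where the last sum is omitted if $M=0$. The scalar learner's errors satisfy $|\langle g_t-h_t,x_t\rangle|\le\delta_t$. Theorem 2 and Lemma 12 therefore bound the right side by

$$
O\big(R\sqrt{\bar V_T}\big)+\psi(M)+302\,\psi^*(H_T).
$$

Since $y_1=0$, we have $w_1=0$ and $\sqrt{\bar V_T}\le\sqrt2J_T+\sqrt{S_T}$. Thus (1) holds with $A=\psi(M)+O(RJ_T)$, $B=O(R)$ and $C=302$. Theorem 1 and $MP_T\le R^2$ give the bound. Round $t$ updates $1+\lfloor\log_2t\rfloor$ base learners, each in $O(d)$ time. ∎

### C.3. Proof of Theorem 9

Let $W_t=t(t+1)/2$ and $x_0=0$. Then $W_{t-1}(x_t-x_{t-1})=t(w_t-x_t)$. By convexity,

$$
W_tF(x_t)-W_{t-1}F(x_{t-1})-tF(u)\le t\langle\nabla F(x_t),w_t-u\rangle-W_{t-1}\mathcal D_F(x_{t-1},x_t).
$$

Put $Z^2=\sum_{t=2}^Tt^2\|\nabla F(x_t)-\nabla F(x_{t-1})\|^2$. Sum over $t$, using Lemma 13 and $t^2\le4W_{t-1}$ for $t\ge2$. This gives

$$
W_T\big(F(x_T)-F(u)\big)\le\sum_t\langle g_t,w_t-u\rangle-\frac{Z^2}{8L}-\sum_tt\langle\xi_t,w_t-u\rangle.\tag{19}
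$$

The point $w_t$ is determined before $\xi_t$ is drawn. Since $\|w_t\|\le\omega(\|z_t\|)\le1+\|z_t\|$, induction shows that it is square integrable. The last sum in (19) thus has mean zero.

Define

$$
Y=\sum_{t=2}^Tt^2\|\xi_t-\xi_{t-1}\|^2,\qquad J=1+L\|u\|+2T\max_{t\le T}\|\xi_t\|.
$$

Since $x_1=0$ and $\|\nabla F(0)\|\le L\|u\|$, we have $\sqrt{S_T}\le\sqrt Y+Z$ and $H_T\le J+Z$. These are the only facts used to derive (3) and (4), so both hold with $(Y,J)$ in place of $(V_T,J_T)$. By (16), the first two terms on the right of (19) total

$$
O\Big(\|u\|\sqrt{Y\log_+T}+L\|u\|^2\log_+T+\|u\|^4+J^{4/3}+L^2\Big).
$$

Finally, $\mathbb E\sqrt Y\le2\sigma T^{3/2}$, $\ \mathbb E\max_t\|\xi_t\|^{4/3}\le\nu_T^{4/3}$, and $(L\|u\|)^{4/3}\le L^2+\|u\|^4$. Take expectations and divide by $W_T\ge T^2/2$. ∎

## Appendix D. Supporting Lemmas

**Lemma 13 (Nesterov, 2018, Theorem 2.1.5).** *If $f:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, then $\|\nabla f(x)-\nabla f(y)\|^2\le2L\,\mathcal D_f(x,y)$ for all $x,y$.*

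The next lemma is the standard potential form of optimistic follow-the-regularized-leader.

**Lemma 14.** *Let $\Phi_0,\dots,\Phi_T$ be differentiable and convex, with $\Phi_0(0)=0$. Let $\theta_t=-\sum_{s\le t}g_s$, $z_t=\theta_{t-1}-h_t$ and $w_t=\nabla\Phi_{t-1}(z_t)$. Then for every $u$,*

$$
\sum_{t=1}^T\langle g_t,w_t-u\rangle\le\langle\theta_T,u\rangle-\Phi_T(\theta_T)+\sum_{t=1}^T\Big(\mathcal D_{\Phi_{t-1}}(\theta_t,z_t)+\Phi_t(\theta_t)-\Phi_{t-1}(\theta_t)\Big).
$$

**Proof.** Convexity and the definition of the divergence give

$$
\Phi_{t-1}(\theta_{t-1})\ge\Phi_{t-1}(z_t)+\langle w_t,h_t\rangle,
$$

$$
\Phi_{t-1}(\theta_t)=\Phi_{t-1}(z_t)+\langle w_t,h_t-g_t\rangle+\mathcal D_{\Phi_{t-1}}(\theta_t,z_t).
$$

Hence $\langle g_t,w_t\rangle\le\Phi_{t-1}(\theta_{t-1})-\Phi_{t-1}(\theta_t)+\mathcal D_{\Phi_{t-1}}(\theta_t,z_t)$. Sum over $t$ and add $\langle\theta_T,u\rangle$ to both sides. ∎
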